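# The Complexity of Quantum Common-Interest Games and the Price of Purity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a quantum common-interest game (CIG), each player prepares a density matrix and everyone receives the expectation of one observable on the product state. With two players, the Nash equilibria are the KKT points of the Best Separable State (BSS) problem. Lin, Piliouras, Sim and Varvitsiotis introduced these games and left open whether a PLS-completeness theorem holds for many players. We show that two players already suffice: finding an approximate pure equilibrium, with the accuracy given in binary, is PLS-complete. It remains so if we only ask that one player's state has bounded rank, whereas without a rank requirement it is CLS-complete. Both problems are trivial for two classical players. The same classification of pure and unrestricted equilibria holds for qubit players with pairwise interactions on a bipartite graph of bounded degree. Finally, in two-player games it is already hard to come within trace distance 0.99 of an exact equilibrium.

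## 1 Introduction

The complexity of equilibrium computation limits what any learning dynamic can achieve. For classical games with a common utility, these limits are well understood. Two players can simply select the largest entry of their payoff matrix. With many players, pure equilibria are complete for PLS, the class of discrete local search problems [2–4]. Mixed equilibria are complete for CLS = PPAD ∩ PLS, the class that captures gradient descent [5–7].

Lin, Piliouras, Sim and Varvitsiotis [1] introduced the quantum counterpart of these games. Alice and Bob choose density matrices $\rho$ and $\sigma$, and both receive
$$u(\rho,\sigma)=\operatorname{Tr}\big(R(\rho\otimes\sigma)\big).$$
Maximizing $u$ is the BSS problem. They proved that its KKT points are the Nash equilibria, and that alternating best responses (the see-saw heuristic) reach an $\varepsilon$-equilibrium in $O(1/\varepsilon)$ rounds. They asked when multiplicative updates converge to pure states. They also left as future work a PLS-completeness result for $N$-player quantum CIGs, analogous to that of Fabrikant, Papadimitriou and Talwar [2].

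The classical theorem does not transfer by making $R$ diagonal. The pure state $\sum_i\sqrt{x_i}\,|i\rangle$ then behaves exactly like the mixed strategy $x$. Pure quantum equilibria of a diagonal game are therefore just classical mixed equilibria, which lie in CLS. Unless CLS = PLS, a hardness proof must use non-commuting observables.

**Contributions.** We determine the complexity of both pure and unrestricted equilibria (Table 1). In particular, we answer the question of [1] with $N=2$.

| | Any equilibrium | Pure equilibrium |
|---|---|---|
| Two classical players | polynomial time | polynomial time |
| Classical network | CLS-complete [6] | PLS-complete [3, 4] |
| Two quantum players | **CLS-complete** (Theorem 5.1) | **PLS-complete** (Theorem 5.2) |
| Qubit network | CLS-complete (hardness also follows from [6]) | **PLS-complete** (Theorem 5.2) |

*Table 1: Finding an $\varepsilon$-equilibrium of a common-interest game, with $\varepsilon$ in binary.*

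Section 2 reviews earlier work, and Section 3 defines the problems and proves the upper bounds. In Section 4 we show that two quantum players can simulate any efficiently computable smooth function of a fixed number of variables, in such a way that *every* equilibrium yields a stationary point.

Section 5 proves the hardness results. For pure equilibria, we build a function whose stationary points all solve a given PLS instance, apart from one trivial family. We then place an eigenvalue crossing at that family, which forces both players to mix there.

The $O(1/\varepsilon)$ bound of [1] shows that these results require small $\varepsilon$. Section 6 shows that hardness nevertheless persists at constant accuracy when accuracy is measured by trace distance to an exact equilibrium.

## 2 Background and Related Work

### 2.1 Classical common-interest games and local search

Babichenko and Rubinstein [5] proved CLS-completeness of mixed equilibria in congestion games. Anagnostides, Panageas and Yan [6] recently did so for pairwise interactions. Both results need an unbounded number of players. With two classical players, hardness is known when the equilibrium must be symmetric [10].

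Fearnley, Goldberg, Hollender and Savani proved CLS-completeness for KKT points of smooth functions [7] and of quadratic programs [8]. For functions given by programs, PLS-completeness is known for unconstrained stationary points (Hollender and Zampetakis [9]) and for constrained second-order stationary points [11].

We borrow four ideas from this literature:

- Lemma 4.2 enforces gates by penalties with geometrically decreasing weights, as in [8].
- Lemma 4.4 represents each variable by two copies, as in [5, 6]. Our mechanism for making the copies agree is different.
- Lemma 5.1 is a cylindrical version of the periodic construction in [9], and it treats crossing paths as in the labyrinth of [7].
- Lemma 4.1 is a $C^1$ analogue of the approximation by linear circuits in [7, Appendix E].

### 2.2 Quantum games and product states

Bostanci and Watrous [12] placed approximate equilibria of general quantum games in PPAD. The matching hardness comes from classical games with conflicting interests. Global optimization over product states is NP-hard, both for two large registers [13] and for qubits with pairwise interactions [14], but this does not bound the cost of finding an equilibrium. The local minima studied in [15] are defined over all states, including entangled ones, and lead to different problems.

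### 2.3 Preliminaries

**Complete problems.** We reduce from the following two problems.

*Iter.* A Boolean circuit computes $C:\{0,\dots,N-1\}\to\{0,\dots,N-1\}$, with $C(v)\ge v$ and $C(0)>0$. Call $v$ *active* if $C(v)>v$. The task is to find an active $v$ with $C(v)$ inactive. This problem is PLS-complete [16]; see also [7, Section 2.2].

*KKT.* We are given $\varepsilon_0>0$, a bound $L_0$, and a polynomial-time evaluable function $f_0:[0,\frac14]^2\to\mathbb R$. It is promised that $f_0$ and $\nabla f_0$ are $L_0$-Lipschitz. The task is to find $x$ such that
$$x_i<\tfrac14\Rightarrow\partial_if_0(x)\le\varepsilon_0,\qquad x_i>0\Rightarrow\partial_if_0(x)\ge-\varepsilon_0 .$$
This problem is CLS-hard by [7, Theorem 4.1], after rescaling the square and changing sign.

**Conventions.** A quantity is *moderate* if its absolute value is at most $2^{\mathrm{poly}(s)}$, where $s$ is the input length. From now on, $O(\cdot)$ hides a moderate, efficiently computable factor that is independent of the parameter currently being chosen. A "sufficiently large" or "sufficiently small" parameter can then always be taken with polynomially many bits.

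We write $|\cdot|$ for the maximum norm of a real vector, $\|\cdot\|$ for the Euclidean norm, and $\langle A,B\rangle=\operatorname{Tr}(AB)$ for Hermitian matrices. Trace distance is half the trace norm of the difference.

We also use the bump function
$$B(t)=1-3t^2+2|t|^3\ \ (|t|\le1),\qquad B(t)=0\ \ (|t|>1).$$
Its derivative is Lipschitz, and its integer translates sum to one. All cutoff functions below are piecewise polynomial, take values in $[0,1]$, and have Lipschitz gradients.

## 3 Equilibrium Problems for Quantum CIGs

A *two-player game* is given by the matrix $R$, whose entries have rational real and imaginary parts written in binary. A *qubit network game* has one qubit player at each vertex of a graph, and common utility
$$u=\sum_{ij\in E}\langle R_{ij},\rho_i\otimes\rho_j\rangle .$$
Shifting and rescaling $u$ changes accuracies by a moderate factor. Our results therefore also hold under the normalization $0\prec R\preceq I$.

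A player's *regret* is the most she can gain by a unilateral deviation. An *$\varepsilon$-equilibrium* is a profile in which every regret is at most $\varepsilon$. It is *pure* if all states have rank one. The number $\varepsilon>0$ is part of the input, in binary.

**Theorem 3.1.** *In both models, finding a pure $\varepsilon$-equilibrium is in PLS, and finding an $\varepsilon$-equilibrium is in CLS.*

*Proof.* Represent pure states by nonzero Gaussian-integer vectors with polynomially many bits. By approximating a top eigenvector, we can compute for each player such a vector whose payoff is within $\varepsilon/2$ of her best response. Make this replacement whenever it gains more than $\varepsilon/2$. Each move increases the integer $\lfloor 2u/\varepsilon\rfloor$, and a profile with no move is a pure $\varepsilon$-equilibrium. Hence both problems are in PLS.

Since CLS = PPAD ∩ PLS [7], it remains to show that the second problem is in PPAD (compare [12]). Let $\Pi$ be the Euclidean projection onto the set of profiles. On a box containing that set, consider the map
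$$Z\mapsto\rho'=\Pi(\rho+\nabla u(\rho)),\qquad\text{where }\rho=\Pi(Z).$$
It has a moderate Lipschitz constant and can be evaluated to any precision in polynomial time. Finding $Z$ with $\|\rho'-Z\|\le\eta$ is therefore in PPAD; apply [17] to a fine piecewise-linear interpolation.

For such a $Z$ we have $\|\rho'-\rho\|\le\eta$, because $\Pi$ is nonexpansive. For every state $\tau$ of player $i$, the projection inequality
$$\langle\rho_i+\nabla_iu-\rho_i',\ \tau-\rho_i'\rangle\le0$$
then gives $\langle\nabla_iu,\tau-\rho_i\rangle\le O(\eta)$. Take $\eta$ small and round $\rho$ to a nearby rational profile. ∎

## 4 Simulating Smooth Landscapes with Quantum CIGs

In this section we turn a smooth function into a game (Theorem 4.1). We pass from the function to a circuit, then to a quartic polynomial on a box, then to an unconstrained quartic polynomial, and finally to a game.

### 4.1 Landscapes

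A *landscape* is a function
$$U(x,\tau)=f(x)+\sum_\ell\langle\tau_\ell,H_\ell(x)\rangle,\qquad x\in[-2,2]^d .$$
Here $f$ is real, each $H_\ell$ is Hermitian, and both are $C^1$. The density matrices $\tau_\ell$ are the states of at most three auxiliary registers, called *probes*.

A pair $(x,\tau)$ is an *$\varepsilon$-solution* if it satisfies two conditions.

- **(S1)** For each $\ell$, we have $\langle\tau_\ell,H_\ell(x)\rangle\ge\lambda_{\max}(H_\ell(x))-\varepsilon$.
- **(S2)** For each $i$ there is $\nu_i\ge0$, with $\nu_i=0$ if $|x_i|\le\frac14$, such that $|\partial_iU(x,\tau)-\nu_ix_i|\le\varepsilon$.

Thus each probe best responds and $x$ is stationary, except that a coordinate outside $[-\frac14,\frac14]$ may have a derivative pointing outward.

A function on $[-2,2]^d$ is *efficient* if:

- $d$ is a constant;
- the function can be evaluated to any number of bits in polynomial time;
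- its values, its gradient and the Lipschitz constant of its gradient are moderate.

A landscape is efficient if its probes have polynomial dimension and $f$ and the entries of the $H_\ell$ are uniformly efficient.

### 4.2 From landscapes to quartic polynomials

A *circuit* is a polynomially long list of gates. Each gate is either a rational affine function of at most two earlier values or the square of an earlier value. The circuit is *bounded* if all its values are moderate on $[-2,2]^d$. Its degree may be exponential. The proof of the first lemma is deferred to Appendix A.

**Lemma 4.1.** *Given an efficient function $f$ and $\varepsilon>0$, one can construct in polynomial time a bounded circuit computing a polynomial $\tilde f$ with $|\tilde f-f|\le\varepsilon$ and $|\nabla\tilde f-\nabla f|\le\varepsilon$ on $[-2,2]^d$.*

Apply this to $f$ and to the real and imaginary parts of the entries of each $H_\ell$. At an arbitrarily small cost in accuracy, we may then assume that
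$$U(x,\tau)=c(\tau)\cdot g(x),$$
where $g(x)\in\mathbb R^S$ lists the gate values of a bounded circuit and $c$ is affine. By inserting scaling and copying gates, we arrange that $|g(x)|\le\frac18$ and that each value feeds at most two gates.

Introduce a variable $z_k$ for gate $k$, and write its rule as $z_k=Q_k(x,z_1,\dots,z_{k-1})$. Define a landscape on $[-2,2]^{d+S}$ by
$$P(x,z,\tau)=\theta^{S+1}c(\tau)\cdot z-\frac12\sum_{k=1}^S\theta^k(z_k-Q_k)^2 .$$

**Lemma 4.2.** *For sufficiently small $\theta>0$, if $(x,z,\tau)$ is a $\theta^{S+2}$-solution of $P$, then $(x,\tau)$ is an $O(\theta)$-solution of $U$.*

*Proof.* Divide condition (S2) for $z_k$ by $\theta^k$. Since all variables lie in $[-2,2]$, we obtain
$$(1+\nu_k\theta^{-k})z_k=Q_k+O(\theta).$$
Suppose the earlier gate variables are within $O(\theta)$ of their correct values. Then $|z_k|\le\frac18+O(\theta)\le\frac14$, so $\nu_k=0$ and $z_k=g_k(x)+O(\theta)$. Each of the $S$ induction steps loses a moderate factor. Hence $z=g(x)+O(\theta)$, and (S1) for $U$ follows from (S1) for $P$.

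Put $\mu_k=\theta^{k-S-1}(z_k-Q_k)$, and let $J=\partial Q/\partial z$, which is strictly lower triangular. The conditions for $z$ now read $\mu=J^\top\mu+c(\tau)+O(\theta)$. The matrix $(I-J)^{-1}$ has moderate entries, so
$$\theta^{-S-1}\nabla_xP=\Big(\frac{\partial Q}{\partial x}\Big)^{\!\top}\mu=\Big(\frac{\partial Q}{\partial x}\Big)^{\!\top}(I-J^\top)^{-1}c(\tau)+O(\theta).$$
At $z=g(x)$, the chain rule gives $Dg=(I-J)^{-1}\partial Q/\partial x$. The right-hand side is therefore $\nabla_xU+O(\theta)$, which proves (S2). ∎

We next replace the box by polynomial walls. For variables $t_0,\dots,t_m$, set $t_{m+1}=0$ and
$$r_j=t_{j+1}-t_j^2,\qquad W(t_0,\dots,t_m)=\sum_{j=0}^mr_j^2 .$$
Give each real variable $y_i$ of $P$ its own chain, with $t_0=y_i$. For even $m$, let $\eta=2^{-m/2}$ and
$$F=\eta P-\sum_iW(y_i,t_{i,1},\dots,t_{i,m}).$$

Let $v\in\mathbb R^n$ list all the real variables of $F$. Up to an additive constant,
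$$F(v,\tau)=-\sum_jc_jv_j^4+\sum_{i,j}\alpha_{ij}v_i^2v_j+\sum_{i,j}\beta_{ij}v_iv_j+\sum_j\gamma_jv_j+\sum_\ell\langle\tau_\ell,L_\ell(v)\rangle,\tag{1}$$
where every $c_j\ge1$ and every $L_\ell$ is linear. Call $(v,\tau)$ *$\xi$-critical* if $|\nabla_vF|\le\xi$ and $\langle\tau_\ell,L_\ell(v)\rangle\ge\lambda_{\max}(L_\ell(v))-\xi$ for all $\ell$. No bound on $v$ is assumed.

**Lemma 4.3.** *For sufficiently large $m$ and $\xi=4^{-m}$, every $\xi$-critical pair of $F$ restricts to an $O(\eta)$-solution of $P$.*

*Proof.* In the chain of $y_i$, criticality gives
$$|\partial_0W-\eta\,\partial_iP|\le\xi,\qquad |\partial_jW|=|2r_{j-1}-4t_jr_j|\le\xi\quad(1\le j\le m).$$
Give $t_j$ weight $2^j$. Then $r_j^2$ is homogeneous of weight $2^{j+2}$, so Euler's identity yields
$$\sum_{j=0}^m2^jt_j\partial_jW=\sum_{j=0}^m2^{j+2}r_j^2\ge4W.\tag{2}$$

Let $T=|v|$. Since $2^m\xi=\eta^2$, every chain satisfies $W=O(\eta(1+T)^4)$. If $T\ge2$, a variable with $|t_j|=T$ gives $|r_j|\ge T^2-T\ge T^2/2$. Its chain then has $W\ge T^4/4$, which is impossible for large $m$. Hence $T<2$ and $W=O(\eta)$, and in particular every $|r_j|\le\frac1{16}$.

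Suppose $|y_i|>\frac14$. Then (2) gives $y_i\partial_0W\ge-O(\eta^2)$, and so $y_i\partial_iP\ge-O(\eta)$. This is (S2) for that coordinate.

Suppose instead $|y_i|\le\frac14$. Induction along the chain gives $|t_j|\le\frac14$ for all $j$. Thus $|r_{j-1}|\le(|r_j|+\xi)/2$, and
$$|\partial_0W|=4|t_0r_0|\le2^{-m}+\xi .$$
It follows that $\partial_iP=O(\eta)$. Finally, (S1) holds for $P$ with error $\xi/\eta$. ∎

### 4.3 From quartic polynomials to games

Partition $\{1,\dots,n\}$ into groups. For each group, give Alice and Bob one *main register* each. Its orthonormal basis consists of $|0\rangle$ and the vectors $|j\rangle$ for $j$ in the group. If $\rho$ is the state of Alice's register containing $j$, put
$$a_j=\operatorname{Re}\langle0|\rho|j\rangle,\qquad p_j=\langle j|\rho|j\rangle .$$
Define $b_j,q_j$ in the same way for Bob, and assign each probe to one of the two sides.

For a large integer $K$, set $\lambda=K^{-4}$ and $\delta=\lambda^{10}$, and let
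$$E=-\sum_jc_jp_jq_j+\lambda\sum_{i,j}\alpha_{ij}p_ib_j+\lambda^2\sum_{i,j}\beta_{ij}a_ib_j+\lambda^3\Big(\sum_j\gamma_ja_j+\sum_{\ell\text{ of Alice}}\langle\tau_\ell,L_\ell(b)\rangle+\sum_{\ell\text{ of Bob}}\langle\tau_\ell,L_\ell(a)\rangle\Big).$$
The common utility is
$$u=\sum_j(2a_jb_j-p_j-q_j)+KE.\tag{3}$$
Every term is linear in one register or bilinear in two registers on opposite sides.

The first sum in (3) pulls all main registers towards $|0\rangle$. Near $|0\rangle$ it is approximately $-\|a-b\|^2$. It therefore makes the two copies agree, while leaving their common value to be determined by $E$.

**Lemma 4.4.** *Let $K$ be sufficiently large, and suppose each register, viewed as a separate player, has regret at most $\delta$. Then $(a/\lambda,\tau)$ is $O(1/K)$-critical for $F$. Moreover, each main register has a unique best response, which is pure, and has overlap at least $1-2\delta$ with it.*

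*Proof.* **Best responses.** The payoff operator of one of Alice's main registers is
$$\sum_jh_j\big(|0\rangle\langle j|+|j\rangle\langle0|\big)-\sum_j\Delta_j|j\rangle\langle j|,\qquad h_j=b_j+\tfrac K2\partial_{a_j}E,\quad\Delta_j=1-K\partial_{p_j}E,$$
with sums over its group. We have $h_j=b_j+O(K\lambda)$. Since $c_jq_j\ge0$, we also have $\Delta_j\ge1-O(K\lambda)\ge\frac12$.

The top eigenvalue $e$ is at least the diagonal entry $0$. By interlacing, all other eigenvalues are at most $-\frac12$. This gap proves the last assertion of the lemma.

The top eigenvector is proportional to $|0\rangle+\sum_jx_j|j\rangle$, where the real amplitudes $x_j$ satisfy
$$(\Delta_j+e)x_j=h_j,\qquad e=\sum_jh_jx_j.\tag{4}$$
Writing $Z=1+\sum_ix_i^2$, again summed over the group, we get
$$a_j=x_j/Z+O(\lambda^5),\qquad p_j=x_j^2/Z+O(\lambda^5).\tag{5}$$
The same statements hold for Bob, whose amplitudes we call $y_j$.

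**All amplitudes are small.** By (4), $|x_j|\le|b_j|+O(K\lambda)\le1$, and likewise $|y_j|\le1$. Then (5) for Bob gives
$$|x_j|\le\frac{|y_j|}{1+y_j^2}+O(K\lambda)\le|y_j|-\tfrac12|y_j|^3+O(K^{-3}).$$
Adding the symmetric inequality shows that $|x_j|^3+|y_j|^3=O(K^{-3})$. Therefore
$$r:=\lambda+|x|+|y|=O(1/K).$$

**The copies agree.** By (5),
$$a=x+O(r^3),\quad b=y+O(r^3),\quad p_j=x_j^2+O(r^4),\quad q_j=y_j^2+O(r^4).$$
Give $\lambda,a,b$ weight one and $p,q$ weight two. Then $E$ is homogeneous of weight four. Its derivatives in $a,b$ are therefore $O(r^3)$, and its derivatives in $p,q$ are $O(r^2)$. In particular $h_j=O(r)$ and $e=O(r^2)$. Equation (4) and its counterpart for Bob become
$$\begin{aligned}K(\partial_{a_j}E+2x_j\partial_{p_j}E)&=2(x_j-y_j)+O(r^3),\\ K(\partial_{b_j}E+2y_j\partial_{q_j}E)&=2(y_j-x_j)+O(r^3).\end{aligned}\tag{6}$$
Either equation gives $|x-y|=O(Kr^3)=O(r/K)$. With $v=x/\lambda$, it follows that $r\le4\lambda(1+|v|)$.

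**Their common value is critical.** Substituting $a=b=x$ and $p_j=q_j=x_j^2$ turns $E$ into $\lambda^4F(x/\lambda,\tau)$. Add the two equations in (6) and divide by $K$. Making this substitution on the left, together with $y=x$, incurs an error of $O(Kr^5)=O(r^3/K)$. By the chain rule, $\lambda^3\partial_jF(v,\tau)=O(r^3/K)$, that is,
$$|\nabla_vF(v,\tau)|=O\big((1+|v|)^3/K\big).$$
On the other hand, (1) gives $|\nabla_vF|\ge4|v|^3-O((1+|v|)^2)$. For large $K$ we conclude that $|v|=O(1)$, and hence that $|\nabla_vF|=O(1/K)$.

Now $r=O(\lambda)$, so both $a/\lambda$ and $b/\lambda$ equal $v+O(K\lambda^2)$. The payoff operator of probe $\ell$ is $K\lambda^4L_\ell(b/\lambda)$ or $K\lambda^4L_\ell(a/\lambda)$. Its regret for $L_\ell(a/\lambda)$ is thus at most $\delta/(K\lambda^4)+O(K\lambda^2)=O(1/K)$. ∎

The four lemmas combine to give the simulation.

**Theorem 4.1.** *Suppose we are given an efficient landscape, an assignment of its probes to Alice and Bob, and $\varepsilon>0$. In polynomial time one can compute $\delta>0$ and a two-player quantum CIG in which each player holds one main register tensored with her probes, and in which every $\delta$-equilibrium has the following properties.*

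1. *A point $x$ computable from the profile in polynomial time, together with the reduced states $\tau$ of the probes, is an $\varepsilon$-solution.*
2. *Each player's state is within $\varepsilon$, in trace norm, of a pure state of her main register tensored with the reduced state of her probes.*

*If all probes are qubits, property 1 can also be achieved by a qubit network game on a bipartite graph of bounded degree, with each probe a separate player.*

*Proof.* Choose the circuit, then $\theta$, then $m$, then $K$, so that Lemmas 4.1–4.4 compose to accuracy $\varepsilon$.

For two players, use a single group and merge all registers on each side. Then (3) has the form $\operatorname{Tr}(R(\rho\otimes\sigma))$, with $R$ of polynomial size. Each player's payoff operator is a sum of operators on her separate tensor factors. Her regret is thus the sum of the regrets of her reduced states, even if those factors are entangled. Lemma 4.4 applies and gives property 1.

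For property 2, let $\Pi=|\psi\rangle\langle\psi|\otimes I$, where $\psi$ is the best response of the main register. Since $\langle\rho,\Pi\rangle\ge1-2\delta$, the gentle measurement lemma gives $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{2\delta}$. The matrix $\Pi\rho\Pi$ has the form $|\psi\rangle\langle\psi|\otimes\tau'$. Taking a partial trace shows that $\tau'$ is within $2\sqrt{2\delta}$ of the reduced state of the probes.

For the network, use singleton groups. Each variable occurs in a bounded number of terms of (1), and each qubit probe is coupled to a bounded number of variables. The interaction graph of (3) is therefore bipartite and has bounded degree. ∎

## 5 Hardness of Computing Equilibria

It now suffices to construct hard landscapes. We first treat unrestricted equilibria (Theorem 5.1), which need no probes, and then pure equilibria (Theorem 5.2).

### 5.1 Unrestricted equilibria

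**Theorem 5.1.** *Finding an $\varepsilon$-equilibrium is CLS-complete for two-player quantum CIGs, and for qubit network games on bipartite graphs of bounded degree. Hardness holds even for games in which every exact equilibrium is pure.*

*Proof.* Take a KKT instance $f_0$ and a small $h>0$. Let $\chi$ be a cutoff equal to one on $[h,\frac14-h]^2$ and to zero outside $[0,\frac14]^2$. Then choose a large $M$ and set
$$f(x)=\chi(x)f_0(x)-M\operatorname{dist}\big(x,[2h,\tfrac14-2h]^2\big)^2 .$$
This is an efficient landscape without probes.

Let $x$ be an $h$-solution. If $x_i>\frac14-h$, then $\partial_if<-1$ while $\nu_ix_i\ge0$. If $x_i<h$, then $\partial_if>1$ while $\nu_ix_i\le0$. Both contradict (S2), so $x\in[h,\frac14-h]^2$ and $\nu=0$. Consequently $\partial_if_0(x)\le h$ unless $x_i>\frac14-2h$, and $\partial_if_0(x)\ge-h$ unless $x_i<2h$.

Take any point within $h$ of $x$, and move each coordinate lying within $3h$ of an endpoint of $[0,\frac14]$ to that endpoint. The result satisfies the KKT conditions with error $O(h)\le\varepsilon_0$.

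Theorem 4.1 now gives hardness, and Theorem 3.1 gives membership. All best responses in these games are pure, by the eigenvalue gap in Lemma 4.4. ∎

### 5.2 A hard function on a cylinder

Fix an Iter instance and put $L=2N\ge4$. For integers $i,j$ with $0\le\max(i,j)<L$, set $A(i,j)=1$ if one of the following holds, and $A(i,j)=0$ otherwise:

- **(a)** $\max(i,j)=0$;
- **(b)** $i=2w$ and $0\le j\le2w$, for an active $w$;
- **(c)** $j=2v$ and $2v<i\le2C(v)$, for an active $v$, and $i\ne2w+1$ for every active $w>v$.

Thus each active node has a path that runs up to the diagonal and then right to the column of its successor. The path has a one-point gap just after every column it crosses.

Extend $A$ to $\mathbb Z^2$ by $A(i+L,j+L)=A(i,j)-1$. Points with $\max(i,j)=L$ receive the value $0$, so rules (a)–(c) describe them correctly too. Define
$$g(X,Y)=X+Y+2L\sum_{i,j}A(i,j)B(X-i)B(Y-j).$$
Then $g(X+L,Y+L)=g(X,Y)$. Hence
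$$G(\theta,t)=g(X,Y),\qquad X=\frac{L\theta}{2\pi}+4Lt,\quad Y=\frac{L\theta}{2\pi}-4Lt,$$
is $2\pi$-periodic in $\theta$.

**Lemma 5.1.** *Suppose $|\partial_\theta G|\le\frac14$ and $|\partial_tG-\nu t|\le\frac14$, where $\nu\ge0$, and $\nu=0$ if $|t|\le\frac14$. Then, modulo $(L,L)$, the point $(X,Y)$ lies in a unit square with a corner $(2C(v),2v)$, where $v$ solves the Iter instance.*

*Proof.* We have
$$\partial_\theta G=\frac L{2\pi}(g_X+g_Y),\qquad\partial_tG=4L(g_X-g_Y).$$
The first hypothesis gives $|g_X+g_Y|<\frac12$.

When $i-j\ge L$, the value $A(i,j)$ depends only on $i$. If $t>\frac14$, then $X-Y>2L$, so $g_Y=1$ and $g_X<-\frac12$. This contradicts $\partial_tG\ge-\frac14$. When $j-i\ge L$, the value depends only on $j$, and the same argument excludes $t<-\frac14$. Therefore $\nu=0$ and $|g_X-g_Y|\le\frac1{64}$, so $g_X<1$ and $g_Y<1$.

Consider a unit square containing $(X,Y)$. If $A$ were nondecreasing along both of its horizontal edges, we would have $g_X\ge1$. The same applies to its vertical edges and $g_Y$. So $A$ strictly decreases along some horizontal edge and along some vertical edge.

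Translate the square so that its lower-left corner $(i,j)$ satisfies $0\le\max(i,j)<L$. For some $j'\in\{j,j+1\}$ we have $A(i,j')=1$ and $A(i+1,j')=0$. There are two cases.

- If $(i,j')$ satisfies (a) or (b), then $i=2w$ and $j'\le2w$ for an active $w$; in case (a), $w=0$. In fact $j'<2w$, because $(2w+1,2w)$ satisfies (c).
- If $(i,j')$ satisfies (c) with $j'=2v$, then either $i=2w$ for an active $w>v$, or $i=2C(v)$ with $C(v)$ inactive.

The last possibility is the desired conclusion. In all the others, $i=2w$ with $w$ active and $j<2w$. The upper-left corner $(2w,j+1)$ then has value $1$ by (a) or (b). The lower-right corner $(2w+1,j)$ has value $0$, because of the gap in (c). So $A$ decreases along neither vertical edge, a contradiction. ∎

### 5.3 Pure and low-rank equilibria

Fix $k\ge2$, let $D=k^2-1$, and let $P_1,\dots,P_D$ be a basis of the traceless Hermitian $k\times k$ matrices with Gaussian-integer entries. For $k=2$, take the Pauli matrices. Choose distinct rational numbers $r_1,\dots,r_D\in[\frac18,\frac15]$, and define on $\mathbb C^D$
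$$\varphi(z)=\frac12\sum_jr_j^2|z_j|^2-\frac14\|z\|^4 .$$
Its gradient in the coordinate $z_j$ is $(r_j^2-\|z\|^2)z_j$. Its critical set therefore consists of the origin and $D$ circles, the $j$-th being $\{|z_j|=r_j,\ z_i=0\text{ for }i\ne j\}$.

We put the hard function on every circle and the probes at the origin. Let $w=\sum_jz_j$, and let $\chi(z)$ be a cutoff equal to zero for $|w|\le\frac1{20}$ and to one for $|w|\ge\frac1{10}$. In the $2D+1$ real variables $x=(z,t)$, define
$$\begin{gathered}f=M\varphi(z)+\chi(z)\,G(\arg w,t),\\ H_A=(1-\chi)\sum_j\operatorname{Re}(z_j)P_j,\qquad H_B=(1-\chi)\sum_j\operatorname{Im}(z_j)P_j .\end{gathered}\tag{7}$$
This landscape is efficient: $G$ is periodic, it depends locally on a bounded number of entries of $A$, and $\chi$ vanishes near $w=0$.

**Lemma 5.2.** *Let $M$ be sufficiently large and $\varepsilon=M^{-2}$. Every $\varepsilon$-solution of (7) satisfies one of the following:*

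1. *$|w|>\frac1{10}$, and $(\arg w,t)$ satisfies the hypotheses of Lemma 5.1;*
2. *both $\tau_A$ and $\tau_B$ equal $I/k+O(1/M)$.*

*Proof.* Take the real inner product of the $z$-part of (S2) with $z$. This gives $M\,z\cdot\nabla\varphi\ge-O(1)$. But
$$z\cdot\nabla\varphi\le\|z\|^2\big(\tfrac1{25}-\|z\|^2\big),$$
so $\|z\|\le\frac14$ for large $M$. All multipliers of $z$ therefore vanish, and $\nabla\varphi=O(1/M)$.

The function $\varphi$ does not depend on the instance. By compactness, taking $M$ large places $z$ within any prescribed constant distance of the critical set. We may thus assume that either $|w|>\frac1{10}$, or $|w|<\frac1{20}$ and $\|z\|<\frac18$.

In the first case, $U=M\varphi+G(\arg w,t)$ near $x$. The rotation $z\mapsto e^{i\theta}z$ preserves $\varphi$ and adds $\theta$ to $\arg w$. Differentiating along it gives $\partial_\theta G=O(\varepsilon)$. Together with (S2) for $t$, this is alternative 1.

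In the second case, $U=M\varphi+\langle\tau_A,H_A\rangle+\langle\tau_B,H_B\rangle$ near $x$, with $H_A$ and $H_B$ real-linear in $z$. The inner product of (S2) with $z$ now reads
$$M\,z\cdot\nabla\varphi+\langle\tau_A,H_A\rangle+\langle\tau_B,H_B\rangle=O(\varepsilon).$$
The first term is nonnegative, because $\|z\|<\min_jr_j$. By (S1),
$$\lambda_{\max}(H_A)+\lambda_{\max}(H_B)\le O(\varepsilon).$$
A traceless Hermitian $k\times k$ matrix has operator norm at most $k\lambda_{\max}$. Hence $z=O(\varepsilon)$. Condition (S2) for $\operatorname{Re}z_j$ and $\operatorname{Im}z_j$ then shows that $\langle\tau_A,P_j\rangle$ and $\langle\tau_B,P_j\rangle$ are $O(M\varepsilon)=O(1/M)$ for every $j$. Since the $P_j$ span the traceless Hermitian matrices, this is alternative 2. ∎

We can now prove the main result.

**Theorem 5.2.** *The following problems are PLS-complete.*

1. *Finding a pure $\varepsilon$-equilibrium of a two-player quantum CIG.*
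2. *For any fixed $r\ge1$, finding an $\varepsilon$-equilibrium of a two-player quantum CIG in which at least one player's state has rank at most $r$.*
3. *Finding a pure $\varepsilon$-equilibrium of a qubit network game on a bipartite graph of bounded degree.*

*Proof.* A pure $\varepsilon$-equilibrium is a valid output in each case, so membership follows from Theorem 3.1.

For parts 1 and 2, take $k=r+1$, with $r=1$ in part 1. Apply Theorem 4.1 to (7) with accuracy $M^{-2}$, giving $\tau_A$ to Alice and $\tau_B$ to Bob. Every $\delta$-equilibrium yields one of the alternatives of Lemma 5.2.

In alternative 2, each player's state is within $O(1/M)$ of a state $|\psi\rangle\langle\psi|\otimes I/k$. For large $M$, all its eigenvalues are smaller than $1/r$, so both ranks exceed $r$. An equilibrium of the required kind must therefore give alternative 1.

By Lemma 5.1, $Y$ is then within one of $2v$ modulo $L$, for a solution $v$. Compute $Y$ modulo $L$ to within one and test the constantly many candidates for $v$.

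For part 3, take $k=2$ and use the network game of Theorem 4.1. Alternative 2 is impossible because the two probe players are pure. ∎

**Remark 5.1 (Why purity is harder).** The landscape (7) always has the trivial solutions $z=0$, $\tau_A=\tau_B=I/k$. A probe is indifferent among all its states there. However, any state other than $I/k$ would exert a force on $z$, because the probe is coupled through *all* of its traceless observables. With only diagonal couplings, a uniform superposition could replace $I/k$. For a qubit, this is the familiar fact that a generic crossing of Hermitian eigenvalues has codimension three [18].

## 6 Hardness at Constant Trace Distance

In the games above, the solution is stored in exponentially small amplitudes. We now add a probe whose best response is a quantum fingerprint [19] of the solution, so that even a very rough approximation reveals it.

We use the list-decoding theorem of Guruswami and Sudan [20]. Given $n_0$ distinct points of $\mathbb F_p^2$ and $t>\sqrt{nn_0}$, one can list all polynomials of degree at most $n$ passing through at least $t$ of the points, in time polynomial in $n_0$ and $p$.

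**Theorem 6.1.** *Fix $0<\gamma<1$. Given a two-player quantum CIG, it is PLS-hard to output a density matrix within trace distance $1-\gamma$ of Alice's state in some exact pure Nash equilibrium. If mixed equilibria are also allowed, the task is CLS-hard.*

*Proof.* Start from the landscape of Theorem 5.2 with $k=2$, or from that of Theorem 5.1, and let $\varepsilon$ be the accuracy used there. In both proofs, decoding requires $x$ only to within some $h>0$, with $1/h$ moderate.

**The readout probe.** Encode each $c\in\mathbb Z^d$ with $|c|\le2/h+1$ by $n$ bits. Put $\gamma'=\gamma2^{-d-1}$, and choose a prime $p>64n/\gamma'^3$ of polynomial magnitude. Let $\pi_c\in\mathbb F_p[T]$ have the bits of $c$ as its coefficients, and set
$$|\phi_c\rangle=\frac1{\sqrt p}\sum_{i\in\mathbb F_p}|c\bmod2,\ i,\ \pi_c(i)\rangle .$$
Give Alice an additional probe of dimension $2^dp^2$, with
$$H_0(x)=\kappa\sum_cB_c(x)\,|\phi_c\rangle\langle\phi_c|,\qquad B_c(x)=\prod_{i=1}^dB(x_i/h-c_i).$$
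Choose $\kappa>0$ so small that this term changes $\nabla_xU$ by at most $\varepsilon/2$. Apply Theorem 4.1 with accuracy $\min(\varepsilon/2,\kappa\gamma')$.

Every exact equilibrium yields an $\varepsilon$-solution of the original landscape, with some point $x$. In the pure case, Bob's purity still excludes alternative 2 of Lemma 5.2. It is therefore enough to produce a short list containing a point within $h$ of $x$.

**Overlap with a fingerprint.** At most $2^d$ indices $c$ have $B_c(x)>0$, and each satisfies $|hc-x|<h$. They are distinct modulo $2$, so their fingerprints are orthogonal. Let $\Pi$ project onto the span of these fingerprints. We have
$$\lambda_{\max}(H_0)\ge\kappa2^{-d},\qquad H_0\preceq\lambda_{\max}(H_0)\,\Pi .$$
Thus (S1) gives $\langle\tau_0,\Pi\rangle\ge1-\gamma/2$.

Let $\hat\tau$ be the reduced state of the output on this probe. Trace distance does not increase under partial trace, so $\langle\hat\tau,\Pi\rangle\ge\gamma/2$. One of these indices $c$ therefore satisfies $\langle\phi_c|\hat\tau|\phi_c\rangle\ge\gamma'$.

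**Decoding.** Call a basis vector $e$ *heavy* if $\hat\tau_{ee}\ge\gamma'/(4p)$. There are at most $4p/\gamma'$ heavy vectors. Suppose $t$ of them lie in the support of $\phi_c$. Using $|\hat\tau_{ee'}|\le\sqrt{\hat\tau_{ee}\hat\tau_{e'e'}}$ and Cauchy–Schwarz,
$$\sqrt{\gamma'p}\le\sum_{e\in\operatorname{supp}\phi_c}\sqrt{\hat\tau_{ee}}\le\tfrac12\sqrt{\gamma'p}+\sqrt t .$$
Hence $t\ge\gamma'p/4>\sqrt{n\cdot4p/\gamma'}$.

Drop the first label of each heavy vector and list-decode the resulting points of $\mathbb F_p^2$. The list contains $\pi_c$. Decode every candidate and check the result against the original instance. ∎

**Discussion on learning dynamics.** Consider any dynamic whose first $T$ iterates can be computed in time polynomial in $T$ and the input length. Unless every CLS problem is solvable in polynomial time, such a dynamic cannot guarantee either of the following in two-player quantum CIGs:

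- regret at most $\varepsilon$ after a number of rounds polynomial in the input length and $\log(1/\varepsilon)$;
- a profile within trace distance $0.99$ of an exact equilibrium after polynomially many rounds.

For dynamics that must reach pure equilibria, the same conclusions need only the hardness of PLS. In particular, the limit points of alternating pure best responses are pure equilibria by [1]. Locating any one of them to trace distance $0.99$ is therefore PLS-hard.

## 7 Conclusion

Two quantum players with a common utility exhibit the complexity that classically requires many players. Their equilibria capture CLS, and their pure or bounded-rank equilibria capture PLS. In terms of the BSS problem, approximate KKT points are CLS-complete to find, and approximate rank-one KKT points are PLS-complete.

Our games have entries with polynomially many bits, and it remains open whether Theorem 6.1 holds for small integer entries. It is also open whether best response dynamics become efficient after a random perturbation of $R$, and whether predicting their limit from a specified starting point is PSPACE-hard.

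## References

1. W. Lin, G. Piliouras, R. Sim, A. Varvitsiotis. Learning in quantum common-interest games and the separability problem. arXiv:2302.04789.
2. A. Fabrikant, C. Papadimitriou, K. Talwar. The complexity of pure Nash equilibria. STOC 2004.
3. A. Schäffer, M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 1991.
4. Y. Cai, C. Daskalakis. On minmax theorems for multiplayer games. SODA 2011.
5. Y. Babichenko, A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. STOC 2021.
6. I. Anagnostides, I. Panageas, J. Yan. The complexity of Nash equilibrium in network congestion and coordination games. arXiv:2609.33225.
7. J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM*, 2022. arXiv:2011.01929.
8. J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. STOC 2024.
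9. A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT 2023. arXiv:2310.09157.
10. A. Ghosh, A. Hollender. The complexity of symmetric bimatrix games with common payoffs. 2024.
11. A. Kontogiannis, I. Panageas, V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.
12. J. Bostanci, J. Watrous. Quantum game theory and the complexity of approximating quantum Nash equilibria. *Quantum*, 2022.
13. L. Gurvits. Classical deterministic complexity of Edmonds' problem and quantum entanglement. STOC 2003.
14. J. Kallaugher, O. Parekh, K. Thompson, Y. Wang, J. Yirka. Complexity classification of product state problems for local Hamiltonians. arXiv:2401.06725.
15. C.-F. Chen, H.-Y. Huang, J. Preskill, L. Zhou. Local minima in quantum systems. arXiv:2309.16596.
16. T. Morioka. Classification of search problems and their definability in bounded arithmetic. Master's thesis, University of Toronto, 2001.
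17. K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.
18. J. von Neumann, E. Wigner. Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. *Phys. Z.*, 1929.
19. H. Buhrman, R. Cleve, J. Watrous, R. de Wolf. Quantum fingerprinting. *Phys. Rev. Lett.*, 2001.
20. V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.

## Appendix A: Approximation by Bounded Circuits

*Proof of Lemma 4.1.* Circuits can multiply, since $4ab=(a+b)^2-(a-b)^2$. If a circuit has moderate values on a box, then its first and second derivatives there are moderate too, by induction over the gates. We choose three parameters $N$, $k$ and $M$, in that order.

**A partition of unity.** Let $N=2^n\ge2$. For $\sigma\in\{0,1\}^d$, $1\le a\le d$ and $0\le i\le n$, put
$$s^\sigma_{a,i}(x)=\sin\Big(2^i\Big(x_a+\frac{\sigma_a\pi}{2N}\Big)\Big),\qquad W_\sigma=\prod_a(s^\sigma_{a,n})^2 .$$
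Then $\sum_\sigma W_\sigma=1$ and $|\nabla W_\sigma|\le2N\sqrt{W_\sigma}$. Since $|\sin2t|\le2|\sin t|$, each $s=s^\sigma_{a,i}$ satisfies
$$W_\sigma\le N^2s^2,\qquad|\nabla W_\sigma|\le2N^2|s|.\tag{8}$$

The zeros of $W_\sigma$ cut the box into cells of side at most $\pi/N$. The signs of $s^\sigma_{a,0},\dots,s^\sigma_{a,n}$ give the first $n+1$ binary digits of the fractional part of $(x_a+\sigma_a\pi/2N)/2\pi$. They therefore identify the cell.

Because $f$ is efficient, a polynomial-size Boolean circuit can compute from these signs the coefficients of an affine function $\ell_\sigma$ such that, on the cell,
$$|\ell_\sigma-f|=O(N^{-2}),\qquad|\nabla\ell_\sigma-\nabla f|=O(N^{-1}).$$
For this, take a rounded Taylor approximation at a nearby rational point, computing the gradient by finite differences. Since
$$\sum_\sigma W_\sigma\ell_\sigma-f=\sum_\sigma W_\sigma(\ell_\sigma-f),$$
this difference and its gradient are $O(1/N)$ off the cell boundaries. Fix $N$ large.

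Replace each NAND gate of the Boolean circuit by $1-ab$, which maps $[0,1]^2$ into $[0,1]$. This gives a circuit $A_\sigma(x,\beta)$, bounded for $x\in[-2,2]^d$ and $|\beta|\le1$, such that $\ell_\sigma(x)=A_\sigma(x,\operatorname{sgn}s^\sigma(x))$.

**Removing the signs.** Let $\psi(t)=(3t-t^3)/2$, and let $\psi_k$ be its $k$-th iterate. The map $\psi$ preserves $[-1,1]$ and preserves signs there. It satisfies
$$1-\psi(t)^2=(1-t^2)^2(1-t^2/4),\qquad\psi'(t)=\tfrac32(1-t^2).$$
Consequently, on $[-1,1]$,
$$1-\psi_k(s)^2\le(1-s^2)^{2^k},\qquad0\le\psi_k'(s)\le(3/2)^k(1-s^2)^{2^k-1}.$$
Maximizing over $s$ gives
$$|s|\,|\psi_k(s)-\operatorname{sgn}s|\le2^{-k/2},\qquad s^2\psi_k'(s)\le(3/4)^k.\tag{9}$$

Consider the difference
$$W_\sigma\cdot\big(A_\sigma(x,\psi_k(s^\sigma))-A_\sigma(x,\operatorname{sgn}s^\sigma)\big).$$
Off the cell boundaries, the product rule and (8) bound it and its gradient by a moderate multiple of the quantities in (9), summed over the components $s$ of $s^\sigma$. For large $k$, the smooth function
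$$\sum_\sigma W_\sigma\,A_\sigma(x,\psi_k(s^\sigma))\tag{10}$$
is therefore within $\varepsilon/2$ of $f$ in value and gradient. By continuity, this also holds on the cell boundaries.

**Removing the sines.** Each $s^\sigma_{a,i}$ equals $\cos\vartheta$ for an affine function $\vartheta$ of $x$ with moderate coefficients. Its constant term can be approximated by a rational to any required precision.

Let $M$ be a large power of two. Starting from $1-\vartheta^2/(2M^2)$, apply $t\mapsto2t^2-1$ a total of $\log_2M$ times. All these values lie in $[-1,1]$, and the result is
$$\cos\big(2M\arcsin(\vartheta/2M)\big).$$
This differs from $\cos\vartheta$ by $O(M^{-2})$ in value and gradient.

Expression (10) is a bounded circuit in $x$ and the sines, and this circuit does not depend on $M$. Substituting the approximations therefore changes its value and gradient by at most $\varepsilon/2$ when $M$ is large. ∎
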